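# Unbounded Delays Do Not Change What Can Be Learned in the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what an online learner loses, asymptotically, when outcomes arrive after unbounded delays. Garrabrant, Soares and Taylor showed that it can still converge to any Bayes-optimal member of a countable list of forecasters. We prove that, for binary outcomes, delay costs nothing for any class of forecasters. A single transformation turns a learner for immediate feedback into a learner that converges almost surely to the same forecasters under arbitrary finite delays. The delays may depend on the outcomes, pending outcomes may be correlated, and the forecasters may be uncountably many, each abstaining on its own set of questions. For closed classes of forecasters that never abstain, we also show that convergence is possible exactly when the class shatters no infinite tree with a fixed margin. Finally, we show that delay can have an exponential price at finite times, and give a simpler transformation for deterministic outcomes.

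## 1 Introduction

A learner that predicts the results of long computations hears about each result only after making many more predictions. Its backlog may grow without bound. The pending results may be correlated, and the time a result takes to arrive may depend on what it is.

Garrabrant, Soares and Taylor [1] showed that average regret need not vanish in this setting, and proposed a different goal. A learner is *eventually optimal* for a class of forecasters if, whenever one of them gives the true probabilities on the questions it answers, the learner's predictions on those questions converge to its predictions. Convergence is required round by round, not just on average. Their algorithm `EvOp` achieves this for countable classes by comparing forecasters in pairs.

This shows that one kind of learning, selection from a list, survives unbounded delays. It leaves the general question open. Is there any class that can be learned with prompt feedback but not with arbitrarily slow feedback?

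We show that there is none. Given any learner $A$ for immediate feedback, we construct a learner `Patient`$(A)$ which, under arbitrary delays, converges to every forecaster that $A$ is guaranteed to converge to without them. The construction only evaluates $A$, and is not told which class $A$ was designed for. Theorems about eventual optimality can therefore be proved without delays and then transferred.

The main difficulty is abstention. A correct forecaster may answer only a few of the pending questions, and when the class is uncountable we cannot keep a test for each possible set of answered questions. We instead run $A$ on imagined histories. The fact that $A$ converges forces it to be sensitive to the questions that matter, and this tells us where to place bets on the real outcomes.

Section 2 gives the model and the main results. Section 3 explains why the usual reductions fail. Section 4 defines and analyzes `Patient`, Section 5 treats deterministic outcomes, and Section 6 concludes.

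### 1.1 Related Work

The closest work is [1], from which we take the criterion and the idea of testing a forecaster along rounds that are separated by feedback. Logical induction [2] and Kosoy's forecaster for incomplete models [3] give broader guarantees of this kind, again for countably many traders or models.

Reductions from delayed to immediate feedback are known for regret [4, 5, 6], and [7] gives bounds for curved losses. These bounds grow with the delay and do not give round-by-round convergence. Mesterharm [8] gives reductions for mistake bounds.

Without delays, Noguchi [9] characterizes the sets of processes whose next-step probabilities can be learned. Wu and Santhanam [10] study prediction with almost surely finitely many errors. Lu [11] characterizes finite-error prediction for noiseless binary classes without abstention. To our knowledge, no earlier result transfers almost sure convergence to unbounded delays for general classes.

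Several of our tools are borrowed. Looking for a history after which a learner has settled is the locking-sequence method of Blum and Blum [12]; Section 5 is close in spirit to Fulk's use of it [13]. Lemma 5 is a theorem of Ville's type [14], of a kind familiar from the determinacy of stochastic games [15]. Intersecting intervals in order of priority follows Lepski [16]. Theorem 2 combines the ordinal Littlestone dimension [17], sequential fat-shattering [18], and experts indexed by mistakes [19].

## 2 The Unbounded Delay Model

Let $Z$ be any set of *questions*. In round $n$ the learner receives $z_n\in Z$ and outputs a prediction $y_n\in[0,1]$ for an outcome $x_n\in\{0,1\}$. The pair $(n,x_n)$ is revealed at the start of some later round. A learner is a function of everything seen so far, and $\mathcal F_n$ denotes the $\sigma$-algebra generated by what is seen before $y_n$ is chosen.

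An *environment* is a joint law of the questions, outcomes and revelation times. It is *immediate* if each $x_n$ is revealed in round $n+1$. We assume that every outcome is eventually revealed, and relax this in Section 4.3. To avoid measurability conditions, we assume that each environment draws its questions from a countable set $Z_0\subseteq Z$, which the learner does not know.

**Definition 1.** A **forecaster** is a partial function $f$ from $Z$ to $[0,1]$. It is **optimal** in an environment if there is an $N$ such that, for all $n\ge N$,
$$P(x_n=1\mid\mathcal F_n)=f(z_n)\quad\text{almost surely on }\{z_n\in\operatorname{dom}f\}.$$

Nothing is assumed about the outcomes of other questions.

**Definition 2.** A learner **tracks** $f$ if, in every environment where $f$ is optimal, almost surely $|y_n-f(z_n)|\to0$ along the rounds with $z_n\in\operatorname{dom}f$. It **tracks $f$ with immediate feedback** if this holds in every such immediate environment. It is **eventually optimal** for a class if it tracks every member.

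The forecasters of [1] read the whole observation history, which is the case where $z_n$ includes that history. We also allow finitely many initial exceptions to optimality. We note in Section 4.1 that, for forecasters with values in $(0,1)$, the hypothesis of the next theorem need only be checked without exceptions.

Our main result is the following.

**Theorem 1.** *For every learner $A$, the learner* `Patient`$(A)$ *tracks every forecaster that $A$ tracks with immediate feedback. Consequently, a class of forecasters has an eventually optimal learner under unbounded delays if and only if it has one under immediate feedback.*

For forecasters that never abstain, we can also identify the learnable classes.

**Definition 3.** Label each node of the infinite binary tree by a pair $(z,a)\in Z\times\mathbb R$. A class **$\gamma$-shatters** this tree if, for every finite path from the root, some member $f$ has $f(z)\ge a+\gamma$ at every right turn and $f(z)\le a-\gamma$ at every left turn.

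**Theorem 2.** *Let $F\subseteq[0,1]^Z$. If there is no $\gamma>0$ for which $F$ $\gamma$-shatters an infinite tree, then $F$ has an eventually optimal learner under unbounded delays. If $F$ is closed in the product topology, the converse holds.*

In particular, every class whose sequential fat-shattering dimensions are finite has such a learner. Theorem 1 is proved in Section 4.1, and Theorem 2 in Appendix B.

## 3 Difficulties in this Setting

The standard reduction [5] starts a new copy of $A$ whenever all existing copies are waiting. With an unbounded backlog it starts infinitely many copies, each of which may repeat the early errors of $A$. Alternatively, we could run one copy on a sparse subsequence, waiting for each outcome before choosing the next round. That subsequence may miss the domain of $f$ entirely.

`EvOp` uses separate subsequences for each pair of forecasters. But learnable classes can have uncountably many essentially different domains. Let $Z=\{0,1\}^*$, and think of the prefixes of an infinite sequence $\beta$ as larger and larger simulations of one system. Let $f_{\beta,p}$ predict $p$ on the prefixes of $\beta$ and abstain elsewhere.

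One learner tracks all these forecasters with immediate feedback. If $z_n$ has been asked more than $|z_n|$ times before, it averages the earlier outcomes of $z_n$. Along $\beta$, these averages converge by the Azuma–Hoeffding inequality and the Borel–Cantelli lemma. Otherwise it considers only the past rounds before any question longer than $z_n$ appeared, and averages the outcomes of prefixes of $z_n$ among them. Along $\beta$, this is an average over a growing initial segment of the rounds in $\operatorname{dom}f_{\beta,p}$.

One might hope to split any learnable class into countably many simple pieces and then combine learners for the pieces. The second step fails even for two pieces. Let $Z=\mathbb N$. Let one piece consist of the constant forecaster $2/3$, and the other of all restrictions of the constant $1/3$. Each piece is learned by predicting its constant.

Now ask $z_n=n$, with independent outcomes of mean $1/3$ in rounds $n_1<n_2<\cdots$ and mean $2/3$ elsewhere. If a learner tracks the constant $2/3$, we can choose the $n_k$ successively, each so late that $P(y_{n_k}>1/2)\ge1/2$. The learner then fails to track the restriction of $1/3$ to $\{n_k\}$. So a proof of Theorem 1 must extract from $A$ the reason why correct forecasters cannot hide in this way.

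Finally, it matters that $A$ works for every order of the questions. A moving average follows a slowly drifting probability when questions come in their natural order, but long delays make such drift unpredictable.

## 4 The `Patient` Algorithm

A *history* is a finite sequence of question–outcome pairs. We write $uv$ for concatenation and $vzx$ for $v$ followed by $(z,x)$. With immediate feedback, $A$ is a function $A(v,z)$ of a history and a question.

Let $S_n=\{z_1,\dots,z_n\}$ and $S_\infty=\bigcup_nS_n$. A *name* is a finite list of pairs (round number, bit). It denotes the history obtained by replacing each round number with the question asked in that round. The bits need not be the real outcomes. There are countably many names, and every history over $S_\infty$ has one.

The algorithm reasons about claims of the form "after the history $u$, the learner $A$ has a positive chance of staying close to $g$ forever."

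**Definition 4.** Let $u$ be a history, $\varepsilon,b\in(0,1)$ rationals, and $S\subseteq Z$. A **$(u,\varepsilon,b)$-certificate on $S$** is a triple $(g,r,\varphi)$. Here $g$ is a forecaster with domain contained in $S$, and $r$ maps histories over $S$ to $[0,1]$, with $r(\emptyset)\le b$. For every rational $\eta>0$, history $v$ over $S$ and $z\in S$, there is a value $\varphi_\eta(v,z)\in\{0,1,\bot\}$. We require the following.

* **(C1)** If $z\notin\operatorname{dom}g$, then $r(vz0),r(vz1)\le r(v)$. If $z\in\operatorname{dom}g$, then
$$g(z)\,r(vz1)+(1-g(z))\,r(vz0)\le r(v).$$
* **(C2)** If $z\in\operatorname{dom}g$ and $r(v)<1$, then $|A(uv,z)-g(z)|\le\varepsilon$.
* **(C3)** Let $z\in\operatorname{dom}g$. If $\varphi_\eta(v,z)=\bot$, then $r(vz0),r(vz1)\le r(v)+\eta$. If $\varphi_\eta(v,z)=x\in\{0,1\}$, then
$$r(vzx)\le r(v)-\eta\,g(z)(1-g(z)).$$

When $\varphi_\eta(v,z)\ne\bot$, we say that $z$ is *flagged at $v$*. Taking $v=\emptyset$ in (C2) shows that $g$ is within $\varepsilon$ of $A(u,\cdot)$ on its domain.

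Given (C1), a function $\varphi$ satisfying (C3) always exists. If an outcome of $g$-probability $p$ raises $r$ by more than $\eta$, then $p<1$, and the other outcome lowers $r$ by at least $\eta p$.

**Blocks.** Put $t_1=1$. Let $t_{k+1}$ be the first round after $t_k$ by which the outcomes of all rounds before $t_k$ have been revealed. The $k$th *block* is $B_k=[t_k,t_{k+1})$. The learner always knows the current block, and all outcomes in $B_k$ are known by round $t_{k+2}$.

**Profiles and tests.** A *profile* consists of a name for $u$, the rationals $\varepsilon$ and $b$, and a positive integer $c$ at least as large as every round number in the name. A *test* consists of names for two histories $u'$ and $w$, rationals $a\ge0$ and $\eta>0$, a parity, and a direction (up or down). Fix enumerations of the profiles and of the tests.

Given a profile and a certificate for it, an upward test watches the set
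$$W=\{z\in\operatorname{dom}g:\ A(u,z)\le a,\ \ A(u',z)\ge a+5\varepsilon\}.\tag{1}$$
It acts on the blocks $B_k$ of its parity for which $k$ is at least $c$ and at least every round number in its names. It maintains an imagined history $v$, initially $w$, and uses a sequence of bits $\kappa_k$.

Let $\theta$ equal $1$ on $[0,a+2\varepsilon]$, equal $0$ on $[a+3\varepsilon,\infty)$, and be linear in between. In block $B_k$ the test does the following.

1. Set $m=0$.
2. For each round $n\in B_k$ in order, check whether $z_n\in W$ and $\varphi_\eta(v,z_n)=x\neq\bot$. If so, replace $v$ by $vz_nx$, add $g(z_n)$ to $m$, and stake $\sigma_n=\theta(m)$. Otherwise stake nothing.
3. At the end of the block, keep $v$ if $\kappa_k=1$. Otherwise restore its value from the start of the block.

The payoff is $Y_k=\sum_{n\in B_k}\sigma_n(x_n-g(z_n))$. If anything is staked, then
$$\sum_{n\in B_k}\sigma_n\,g(z_n)\le a+3\varepsilon\le1.\tag{2}$$
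Put $\lambda=\varepsilon/2$ and $q=\varepsilon^2/16$. The *wealth* of the test after block $K$ is
$$M_K=\mathbb E_\kappa\prod_{k\le K}(1+\lambda Y_k).$$
The product is over the blocks on which the test acts, and the $\kappa_k$ are independent with $P(\kappa_k=1)=q$. A downward test is the same with $A$, $g$ and $x_n$ replaced by $1-A$, $1-g$ and $1-x_n$.

A certificate *passes* at round $n$ if, for every $i$, the $i$th test has $M_K\le c2^i$ whenever $t_{K+2}\le n$. A profile is *active* at round $n$ if $c\le n$ and some certificate for it on $S_n$ passes and has $z_n\in\operatorname{dom}g$.

> **Algorithm 1.** `Patient`$(A)$, in round $n$.
>
> 1. Set $J=[0,1]$.
> 2. For each active profile among the first $n$, in order, let $I=[A(u,z_n)-7\varepsilon,\ A(u,z_n)+7\varepsilon]$. If $I\cap J\ne\emptyset$, replace $J$ by $I\cap J$.
> 3. Output the midpoint of $J$.

### 4.1 Proof of Theorem 1

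We show that profiles with arbitrarily short intervals stay active on $\operatorname{dom}f$ (Lemma 1), and that each profile gives a wrong interval there only finitely often (Lemma 4). The second statement requires refuting uncountably many certificates at once, and Lemmas 2 and 3 prepare for this.

Throughout, $A$ tracks $f$ with immediate feedback, and the real environment is one in which $f$ is optimal from round $N$ on.

An *$f$-strategy from $u$* chooses the next question after each history extending $u$. If the question $z$ lies outside $\operatorname{dom}f$, the strategy also chooses the outcome. Otherwise the outcome is $1$ with probability $f(z)$. An *$\varepsilon$-error* is a step at which $z\in\operatorname{dom}f$ and the prediction of $A$ differs from $f(z)$ by more than $\varepsilon$. Playing $u$ and then an $f$-strategy gives an immediate environment in which $f$ is optimal. Hence:

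$(\ast)$ *Under every $f$-strategy from every history, there are almost surely only finitely many $\varepsilon$-errors.*

This is all we use about $A$. If $f$ takes values in $(0,1)$, any history can be reached with positive probability while $f$ is optimal from round $1$. In that case $(\ast)$ already follows from convergence in environments with $N=1$.

**Lemma 1.** *With probability 1, for every rational $\varepsilon\in(0,1)$ there is a profile $(u,\varepsilon,b,c)$ that is active in every round $n\ge c$ with $z_n\in\operatorname{dom}f$, and for which $|A(u,z)-f(z)|\le\varepsilon$ on $S_\infty\cap\operatorname{dom}f$.*

*Proof.* Fix $\varepsilon$. By Lemma 5 in Appendix A, there is a function $s$ from histories to $[0,1]$ that satisfies (C1) with $g=f$, has $s(\emptyset)<1$, and reaches $1$ on every infinite path with infinitely many $\varepsilon$-errors. Once it reaches $1$, it stays there.

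We claim that some history $u$ over $S_\infty$ has $s(u)<1$ and the following property: no $\varepsilon$-error occurs at $(uv,z)$ when $v$ is over $S_\infty$, $z\in S_\infty$ and $s(uv)<1$. Otherwise, from any history over $S_\infty$ with $s<1$ we could move to such an error and append an outcome that does not increase $s$. Repeating this gives a path with infinitely many errors on which $s<1$, which is impossible.

For every history $u$, put $r_u(v)=s(uv)$ and fix a $\varphi_u$ satisfying (C3). For the $u$ just found and a rational $b\in(s(u),1)$, the triple $(f,r_u,\varphi_u)$ restricts to a certificate on $S_\infty$ and on each $S_n$. This gives the last assertion of the lemma. It remains to show that the certificate passes for some $c$.

Fix any name for $u$ and any admissible $c\ge N$, and run a test on $(f,r_u,\varphi_u)$ with $\kappa$ fixed. The variables $\sigma_n\mathbf 1[n\in B_k]$ are nonnegative and $\mathcal F_n$-measurable. Optimality of $f$, Tonelli's theorem and (2) give $\mathbb E[Y_k\mid\mathcal F_{t_k}]=0$. Also, $Y_k\ge-1$ and $Y_k$ is $\mathcal F_{t_{k+2}}$-measurable.

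The products along one parity therefore form a nonnegative martingale, and so do their averages $M_K$. By Ville's inequality, the $i$th test ever exceeds $c2^i$ with probability at most $2^{-i}/c$. Some test does so with probability at most $1/c$. Thus, almost surely, every name has a $c$ for which no test does. ∎

The next lemma says that, from the point of view of $f$, there are only countably many ways to be contradicted.

**Lemma 2.** *Fix $u,\varepsilon,b$, and let*
$$C=\{z\in Z_0\cap\operatorname{dom}f:\ |f(z)-A(u,z)|>3\varepsilon\}.$$
*There is a countable family $\mathcal T$ of subsets of $C$ such that every $(u,\varepsilon,b)$-certificate on any $S\subseteq Z_0$ satisfies $C\cap\operatorname{dom}g=T\cap S$ for some $T\in\mathcal T$.*

*Proof.* Call a family of such certificates *small* if countably many sets $T$ suffice for it. A countable union of small families is small. For a family $\mathcal G$ and $z\in C$, let $\mathcal G_z^+$ consist of the members with $z\in\operatorname{dom}g$, and $\mathcal G_z^-$ of those with $z\in S\setminus\operatorname{dom}g$.

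If $\mathcal G$ is not small, then for some $z$ neither $\mathcal G_z^+$ nor $\mathcal G_z^-$ is small. Suppose otherwise, and let $T=\{z\in C:\mathcal G_z^+\text{ is not small}\}$. Delete $\mathcal G_z^+$ for $z\in C\setminus T$, and $\mathcal G_z^-$ for $z\in T$. This deletes countably many small families, and the single set $T$ suffices for what remains. So $\mathcal G$ would be small.

Suppose now that the family of all certificates is not small. We define an $f$-strategy from $u$. At history $uv$ it maintains a non-small family $\mathcal G$, all of whose members are defined on $v$ and have $r(v)\le b$. It asks a question $z$ as in the previous paragraph. Since $\mathcal G_z^+$ is nonempty, (C2) gives $|A(uv,z)-A(u,z)|\le2\varepsilon$. As $z\in C$, this step is an $\varepsilon$-error.

By (C1), each member of $\mathcal G_z^+$ has an outcome that does not increase its $r$. One outcome $x^*$ works for a non-small subfamily. If $x^*$ occurs, the strategy keeps that subfamily. Otherwise it keeps $\mathcal G_z^-$, for which neither outcome increases $r$. Every step of this strategy is an error, contradicting $(\ast)$. ∎

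Conversely, every certificate that contradicts $f$ contains instructions for finding the contradiction.

**Lemma 3.** *Let $(g,r,\varphi)$ be a $(u,\varepsilon,b)$-certificate, let $W\subseteq\operatorname{dom}g$, and put $D=W\cap\operatorname{dom}f$. Suppose that $g\le1-\varepsilon$ on $W$ and $f-g>2\varepsilon$ on $D$.*

*Given $\eta$, a **decoy step** takes $v$ to $vzx$, where $z\in W\setminus D$ and $x=\varphi_\eta(v,z)\ne\bot$. Its **cost** is $g(z)$.*

*For every $\delta>0$ there are a rational $\eta>0$ and a history $w$ such that every finite sequence of decoy steps from $w$, including the empty one,*

1. *ends at a history where every $z\in D$ is flagged, and*
2. *has total cost at most $\delta$.*

*Proof.* Suppose no pair $(\eta,w)$ has property 1. Define an $f$-strategy from $u$ in stages $j=1,2,\dots$, using $\eta_j=(1-b)2^{-j-1}$. In stage $j$, take decoy steps until some $z\in D$ is unflagged, and then ask $z$. The decoy steps are allowed because their questions lie outside $\operatorname{dom}f$.

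By (C3), decoy steps do not increase $r$, and the last step of stage $j$ increases it by at most $\eta_j$. Hence $r<1$ throughout. By (C2), every stage ends with an $\varepsilon$-error, contradicting $(\ast)$.

So some $(\eta,w)$ has property 1, and this property is preserved when $w$ is extended by decoy steps. Each decoy step lowers $r$ by at least $\eta\varepsilon$ times its cost. The total costs of decoy sequences from $w$ are therefore bounded. Extend $w$ by a sequence whose cost is within $\delta$ of their supremum. ∎

**Lemma 4.** *With probability 1, for every profile there are only finitely many rounds $n$ in which it is active, $z_n\in\operatorname{dom}f$, and $|f(z_n)-A(u,z_n)|>7\varepsilon$.*

*Proof.* We first fix the event of probability 1. Let $E\subseteq\operatorname{dom}f$ be a nonrandom set, and fix a parity. From each block of that parity containing a question in $E$, take the first such round. Call these rounds $\nu_1<\nu_2<\cdots$. They are stopping times, and $x_{\nu_j}$ is revealed by round $\nu_{j+1}$. If there are infinitely many, the strong law for bounded martingale differences gives, almost surely,
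$$\frac1L\sum_{j\le L}\bigl(x_{\nu_j}-f(z_{\nu_j})\bigr)\to0.\tag{3}$$

We require the conclusion of Lemma 1. We also require (3), for both parities, for all sets
$$E=T\cap\{z:\ A(u,z)\le a,\ A(u',z)\ge a+5\varepsilon\}\tag{4}$$
and their downward counterparts. Here $u,u'$ are histories over $Z_0$, the parameters $a,\varepsilon,b$ are rational, and $T$ belongs to the family given by Lemma 2. These are countably many requirements. The rest of the proof concerns a single sample path that meets them.

Suppose the conclusion fails for $(u,\varepsilon,b,c)$. By symmetry, assume that $f(z_n)>A(u,z_n)+7\varepsilon$ in infinitely many active rounds. By Lemma 1, choose $u'$ with $|A(u',\cdot)-f|\le\varepsilon$ on $S_\infty\cap\operatorname{dom}f$. Choose a multiple $a$ of $\varepsilon$ such that $A(u,z_n)\in(a-\varepsilon,a]$ in infinitely many of these rounds, say $n_1<n_2<\cdots$. Then
$$A(u,z_{n_j})\le a,\qquad A(u',z_{n_j})\ge a+5\varepsilon,\qquad f(z_{n_j})\ge a+4\varepsilon.$$
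Let $(g_j,r_j,\varphi_j)$ be a certificate witnessing activity in round $n_j$.

*Step 1: a single certificate contradicts $f$ infinitely often.* By Ramsey's theorem, we may pass to a subsequence such that either $z_{n_i}\notin\operatorname{dom}g_j$ for all $i<j$, or $z_{n_i}\in\operatorname{dom}g_j$ for all $i<j$.

In the first case, consider the $f$-strategy from $u$ that asks $z_{n_1},z_{n_2},\dots$. Whatever the outcomes, the continuation $v$ before its $j$th question has $r_j(v)\le b$, by (C1). Then (C2) gives $A(uv,z_{n_j})\le a+2\varepsilon$. Every step is an error, contradicting $(\ast)$. So the second case holds.

Regard "undefined" as an isolated value of $g(z)$. A certificate on $S_\infty$ then has countably many coordinates, each in a compact metric space, and the conditions of Definition 4 are closed. Each coordinate is defined in the $j$th certificate for all large $j$. A diagonal subsequence therefore converges to a certificate $(g,r,\varphi)$ on $S_\infty$. Every $z_{n_i}$ lies in $\operatorname{dom}g$.

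For a fixed test and a fixed $K$, the wealth $M_K$ is a continuous function of finitely many coordinates. Hence the limit certificate has $M_K\le c2^i$ in the $i$th test, for all $i$ and $K$.

*Step 2: some test refutes it.* Define $W$ by (1), and put $D=W\cap\operatorname{dom}f$. We have $g\le a+\varepsilon\le1-\varepsilon$ on $W$, and $f\ge a+4\varepsilon$ on $D$. By Lemma 2, $D=E\cap S_\infty$ for one of the sets (4).

Call a block a *$D$-block* if it contains a question in $D$. Since every $z_{n_i}$ lies in $D$, some parity has infinitely many $D$-blocks. Take $\eta$ and $w$ from Lemma 3 with $\delta=\varepsilon$, and consider the upward test with these parameters.

Fix $K$. Suppose the test has acted on $L$ $D$-blocks by then, and let $\nu_1,\dots,\nu_L$ be their first rounds with questions in $D$. Condition on $\kappa_k=0$ in these blocks, an event of probability $(1-q)^L$. Under this conditioning, the imagined history at the start of every block is obtained from $w$ by decoy steps.

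In a $D$-block, all steps before $\nu_j$ are decoy steps. By Lemma 3, $z_{\nu_j}$ is flagged, and after it is counted we have $m\le\varepsilon+(a+\varepsilon)$. Its stake is therefore $1$, and (2) gives
$$Y_k\ge x_{\nu_j}-a-3\varepsilon.$$

In any other block, let $m_k\le\varepsilon$ be the final value of $m$. Then $Y_k\ge-m_k$, so $\ln(1+\lambda Y_k)\ge-m_k$. The steps that are kept form one decoy sequence from $w$, so $\sum\kappa_km_k\le\varepsilon$, where the sum is over these other blocks. Since $\kappa_k$ is independent of $m_k$, the conditional expectation of $\sum m_k$ is at most $\varepsilon/q$.

Now apply Jensen's inequality, together with $\ln(1-q)\ge-2q$ and $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$:
$$\ln M_K\ \ge\ -2qL-\frac{\varepsilon}{q}+\sum_{j\le L}\Bigl(\lambda\,(x_{\nu_j}-a-3\varepsilon)-\lambda^2\Bigr).$$
Omitting the finitely many blocks before the test starts does not affect (3). So the average of the $x_{\nu_j}$ is at least $a+4\varepsilon-o(1)$, and
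$$\ln M_K\ \ge\ L\bigl(\lambda\varepsilon-\lambda^2-2q-o(1)\bigr)-\frac\varepsilon q\ =\ L\Bigl(\frac{\varepsilon^2}{8}-o(1)\Bigr)-\frac\varepsilon q.$$
This tends to infinity with $K$, contradicting Step 1. ∎

We can now prove the main result.

*Proof of Theorem 1.* Work on the events of Lemmas 1 and 4. Fix a rational $\varepsilon\in(0,1)$, and let $\tau$ be the profile given by Lemma 1. Consider a sufficiently late round with $z_n\in\operatorname{dom}f$. Then $\tau$ is active. By Lemma 4, the interval of every active profile up to and including $\tau$ contains $f(z_n)$.

Algorithm 1 therefore skips none of these intervals. Its output lies in the interval of $\tau$, so $|y_n-f(z_n)|\le14\varepsilon$. Since $\varepsilon$ was arbitrary, `Patient`$(A)$ tracks $f$. The equivalence follows because immediate environments are themselves environments. ∎

If $A$ is computable and rational-valued, the transformation can be made computable. In round $n$, use only the first $n$ tests. Impose Definition 4 only for finitely many $\eta$ and for histories up to a length of at least $n$. Take enough of both to run those tests, and exhaust all constraints as $n\to\infty$. Activity is then an existential sentence about real numbers with rational coefficients, which is decidable. Removing constraints preserves Lemma 1. Step 1 of Lemma 4 uses only histories of length below $n_j$ before passing to the limit, and the limit satisfies every constraint.

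### 4.2 Bounds

Theorem 1 does not preserve rates. A single long wait can repeat an error any number of times, so it is fairer to count the batches of questions in which errors occur. Even then the price of delay can be exponential.

**Proposition 1.** *For every $k$ there is a class of $\{0,1\}$-valued forecasters with the following properties. With immediate feedback, some learner makes at most $1+\log_2k$ errors on the domain of any member that is always right. If questions come in batches, each revealed before the next begins, then every $\{0,1\}$-valued learner can be made to err in $k$ different batches on the domain of such a member.*

*Proof.* The questions are pairs $(j,i)$ with $1\le j\le k$ and $1\le i\le k^k$. Row forecaster $j$ predicts $0$ on all $(j,\cdot)$, and column forecaster $i$ predicts $1$ on all $(\cdot,i)$. They abstain elsewhere.

With immediate feedback, discard forecasters that have been wrong. Give each survivor a count $e$ of the learner's errors on its domain. When two survivors conflict, follow the row unless the column has the larger count. Otherwise follow any survivor that answers. Assign weight $2^e$ to a row, and weight $2^{e-1}$ to a column, or $0$ if the column has $e=0$. At each error, the winner gains at most the weight of the discarded loser. The total weight thus stays at most $k$, which gives the first bound.

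For the second, start with $j=1$ and with all columns in a pool. Split the pool into $k$ equal groups. For each group in turn, ask $(j,i)$ for all its columns $i$ in one batch. If the learner ever predicts $1$, reveal all zeros. If this happens for all $k$ groups, row $j$ is the required forecaster. Otherwise the learner predicts $0$ on a whole group. Reveal all ones, make that group the pool, and increase $j$. After $k$ such stages, the remaining column is the required forecaster. ∎

### 4.3 Outcomes that Never Arrive

The model of [1] allows outcomes outside $\operatorname{dom}f$ never to be revealed. A simpler test handles this case when probabilities stay away from $0$ and $1$.

**Proposition 2.** *A variant of* `Patient`$(A)$ *converges to $f$ whenever $A$ tracks $f$ with immediate feedback, $f$ is optimal, $f$ takes values in $[\alpha,1-\alpha]$ for some $\alpha>0$, and the outcomes of questions in $\operatorname{dom}f$ are almost surely revealed.*

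*Proof.* Add a rational $\alpha>0$ to each profile, and require its certificates to have $g\in[\alpha,1-\alpha]$. A test now keeps $v=w$ fixed. From round $c$ on, once its names are available, it stakes $1$ on each question in $W$ that is flagged at $w$, provided the outcome of its previous bet has been revealed. Its wealth is the product of $1+\lambda(x_n-g(z_n))$ over the settled bets. The martingale argument of Lemma 1 applies as before.

In Lemma 4, use Lemma 3 with $\delta<\alpha$. No decoy step from $w$ is then possible, so the flagged questions in $W$ are exactly those in $D$. The test bets on infinitely many rounds in $D$, each after the previous one is revealed. Require (3) along these subsequences, for each set (4) and each starting round. The wealth then diverges, and the rest of the proof is unchanged. ∎

## 5 The Deterministic Setting

When forecasters state the exact results of computations, tests are unnecessary. Let $A$ be $\{0,1\}$-valued. For a finite set $I$ of revealed rounds, let $A_I(z)$ be the prediction of $A$ after it is shown those rounds in order.

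Enumerate the pairs $(I,m)$ with $I\subseteq\{1,\dots,m\}$. Such a pair *speaks* in round $n>m$ if all of $I$ has been revealed and $A_{I\cup J}(z_n)$ has the same value for every set $J$ of revealed rounds after $m$. The learner `Unanimous`$(A)$ copies the first speaker among the first $n$ pairs, and predicts $0$ if there is none.

**Theorem 3.** *Let $f$ be a $\{0,1\}$-valued forecaster. Suppose that, with immediate feedback, $A$ makes finitely many errors on $\operatorname{dom}f$ on every sequence that agrees with $f$. Then so does* `Unanimous`$(A)$*, under every schedule that eventually reveals the outcomes in $\operatorname{dom}f$.*

*Proof.* First, some pair speaks correctly in all but finitely many rounds in $\operatorname{dom}f$. Suppose not, and start from $(\emptyset,0)$. Given a pair $(I,m)$ whose rounds are all eventually revealed, there are then a round $n>m$ in $\operatorname{dom}f$ and a set $J$ of revealed rounds between $m$ and $n$ such that $A_{I\cup J}(z_n)\neq f(z_n)$. Continue with $(I\cup J\cup\{n\},n)$. This builds a subsequence that agrees with $f$ and on which $A$ makes infinitely many errors in $\operatorname{dom}f$, a contradiction.

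Second, no pair $(I,m)$ speaks wrongly in infinitely many rounds in $\operatorname{dom}f$. Otherwise choose such rounds $n_1<n_2<\cdots$, each after the previous one is revealed. By unanimity, $A$ errs at every $n_j$ when run on the subsequence $I,n_1,n_2,\dots$, which is again a contradiction.

Only finitely many pairs precede the one found in the first step, so the learner makes finitely many errors on $\operatorname{dom}f$. ∎

## 6 Conclusions

Unbounded delays rule out vanishing regret, and they can make learning exponentially slower even when time is measured in batches. Nevertheless, for binary outcomes they do not change which classes admit an eventually optimal learner. Countability plays no part in this, and abstention does not prevent it.

Several questions remain. We do not know whether Proposition 2 holds for probabilities that approach $0$ or $1$, or whether Theorem 1 holds in full generality for larger outcome spaces. We also do not know whether the gap in Proposition 1 is the largest possible. Finally, `Patient` is far from efficient, and it would be useful to know when the running time of $A$ can be preserved along with its convergence.

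## A Proof of Lemma 5

**Lemma 5.** *Suppose $(\ast)$ holds for $f$ and $\varepsilon$. Then there is a function $s$ from histories over $Z$ to $[0,1]$ that satisfies* (C1) *with $g=f$, has $s(\emptyset)<1$, and reaches $1$ on every infinite path with infinitely many $\varepsilon$-errors. Once it reaches $1$, it stays there.*

*Proof.* Call a $[0,1]$-valued function on the extensions of $w$ a *cover at $w$* if it satisfies (C1) and reaches $1$ on every path through $w$ with infinitely many errors. The constant $1$ is a cover. Let $U(w)$ be the infimum of the values at $w$ of covers at $w$.

Let $V(w)$ be the supremum, over $f$-strategies from $w$, of the expected value of $U$ at the history just after the next error. The payoff is $0$ if there is no further error. Consider the first step of a strategy. We see that $V$ satisfies (C1) at questions that are not errors. At a question $z$ that is an error,
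$$V(w)\ge f(z)\,U(wz1)+(1-f(z))\,U(wz0).$$

We claim that $U\le V$. Fix $w$ and $\delta>0$. On histories reached from $w$ without an error, use $\min(1,V+\delta)$. From each history $w'$ just after the first error, continue with a cover at $w'$ whose initial value is at most $U(w')+\delta$. The inequalities above show that this defines a cover at $w$. Hence $U(w)\le V(w)+\delta$.

Now start from $\emptyset$. While waiting for the $k$th error, follow a strategy that comes within $\delta2^{-k}$ of $V$. Since $U\le V$, induction shows that the expected value of $U$ just after the $k$th error, counted as $0$ if there is none, is at least $U(\emptyset)-\delta$. As $U\le1$, infinitely many errors occur with probability at least $U(\emptyset)-\delta$. By $(\ast)$, $U(\emptyset)=0$.

Take a cover at $\emptyset$ with initial value below $1$, and freeze it when it reaches $1$. Freezing preserves (C1). ∎

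## B Proof of Theorem 2

*Sufficiency.* By Theorem 1, it is enough to give a learner for immediate feedback.

Fix $\gamma=1/k$ with $k\ge2$. A pair $(z,a)$ defines two *sides* of a class $G$: the members with $f(z)\le a-\gamma$, and those with $f(z)\ge a+\gamma$. Give the empty class rank $-1$. Recursively give a nonempty $G$ the least ordinal rank $\rho$ such that every $(z,a)$ has a side of rank below $\rho$. Rank is monotone under inclusion, by induction. A class that never receives a rank has two unranked sides for some $(z,a)$, and so it shatters an infinite tree. Thus every subclass of $F$ has a rank.

Divide $[0,1]$ into cells of length $\gamma$. Call a cell *full* for $(G,z)$ if restricting $f(z)$ to that cell leaves the rank of $G$ unchanged. Two full cells are less than $2\gamma$ apart, since otherwise both sides of some $(z,a)$ would have the rank of $G$. So there is a number $h_G(z)\in[0,1]$ within $\delta=2\gamma$ of every point of every full cell.

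Given $f\in F$, consider the classes that contain $f$ and arise from $F$ by finitely many cell restrictions at questions in $S_\infty$. Let $G$ have least rank among them. For every $z\in S_\infty$ the cell containing $f(z)$ is full, so $|f-h_G|\le\delta$ on $S_\infty$. Each such $G$ is named by finitely many rounds and cells. Letting $k$ vary, we obtain countably many *candidates* $(h,\delta)$, each known from some fixed round on.

Use profiles $(h,\delta,c)$. For each candidate $h'$, run an upward test from round $c$ on, once $h$ and $h'$ are both known. In each round with $h'(z_n)\ge h(z_n)+3\delta$, it multiplies its wealth by
$$1+\tfrac\delta2\bigl(x_n-h(z_n)-\delta\bigr).$$
Run the symmetric downward tests too, and enumerate all tests by $i$. Once $h$ is known, a profile is active as long as no test $i$ has exceeded $c2^i$. Combine the intervals $h(z_n)\pm4\delta$ as in Algorithm 1.

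Suppose $f$ is optimal from round $N$. For $c\ge N$, each wealth is a nonnegative supermartingale until a question with $|f-h|>\delta$ is asked. By Ville's inequality, almost surely every candidate that is $\delta$-close to $f$ on $S_\infty$ remains active for some $c$.

If instead $f(z_n)>h(z_n)+4\delta$ infinitely often, take $h'$ within $\delta$ of $f$ on $S_\infty$. Its test bets infinitely often, and $f\ge h+2\delta$ at every bet. By the strong law, its log-wealth grows by at least $\delta^2/4-o(1)$ per bet, so the profile becomes inactive. The downward case is symmetric. The final argument in the proof of Theorem 1 now gives convergence.

*Necessity.* Suppose $F$ is closed and $\gamma$-shatters an infinite tree, and fix a learner. Call a class *large* if it $\gamma$-shatters some infinite tree. If $G_1\cup G_2$ shatters a tree and $G_1$ does not, then some finite path is followed by no member of $G_1$, and $G_2$ shatters the subtree below that path. So every finite partition of a large class has a large part.

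We choose questions $z_1,z_2,\dots$ and large classes $F=G_0\supseteq G_1\supseteq\cdots$. At step $n$, pass to a large subclass of $G_{n-1}$ whose members differ by at most $1/n^2$ at each earlier question. Let $(z_n,a)$ be the root of a tree that it shatters.

Let $\mu_n(f)$ be the expectation of $y_n$ when the outcomes are independent, have means $f(z_i)$, and are revealed immediately. This is a continuous function of $f$, and it varies by at most $1/n$ over the subclass. Both sides of $(z_n,a)$ are large. Let $G_n$ be a side on which
$$|\mu_n(f)-f(z_n)|\ge\gamma-1/n.$$

By compactness, the closures of the $G_n$ have a common member $f\in F$, and it satisfies this inequality for every $n$. If the learner tracked $f$, bounded convergence would give $\mu_n(f)-f(z_n)\to0$. So it does not track $f$. ∎

## References

[1] S. Garrabrant, N. Soares, J. Taylor. Asymptotic convergence in online learning with unbounded delays. arXiv:1604.05280, 2016.

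[2] S. Garrabrant, T. Benson-Tilsen, A. Critch, N. Soares, J. Taylor. Logical induction. arXiv:1609.03543, 2016.

[3] V. Kosoy. Forecasting using incomplete models. arXiv:1705.04630, 2017.

[4] M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.

[5] P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

[6] A. Ryabchenko, I. Attias, D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.

[7] H. Qiu, E. Esposito, M. Zhang. Exploiting curvature in online convex optimization with delayed feedback. *ICML*, 2025.

[8] C. Mesterharm. On-line learning with delayed label feedback. *ALT*, 2005.

[9] Y. Noguchi. Merging with a set of probability measures: a characterization. *Theoretical Economics*, 2015.

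[10] C. Wu, N. Santhanam. Prediction with eventual almost sure guarantees. arXiv:2001.03710, 2020.

[11] Z. Lu. An order-theoretic characterization of consistent inductive inference. arXiv:2609.28551, 2026.

[12] L. Blum, M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 1975.

[13] M. Fulk. Prudence and other conditions on formal language learning. *Information and Computation*, 1990.

[14] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[15] D. A. Martin. The determinacy of Blackwell games. *Journal of Symbolic Logic*, 1998.

[16] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1990.

[17] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff. A theory of universal learning. *STOC*, 2021.

[18] A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 2015.

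[19] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
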